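# Short Proofs for Learning with an Upper Bound on Program Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine learning a function or a language may be told an upper bound on the least program for it. Jain and Sharma showed that such a bound increases learning power, that some of this power is lost if the final program must not depend on the bound, and that anomalies in the final program and in the bound give strict hierarchies. These results are given short, self-contained proofs. The main constructions for functions are reduced to a rule with two moves, and those for languages to one locking argument followed by counting. The simplest construction also gives $\mathbf{Bc}-\mathbf{ResBex}^{*,0}\neq\emptyset$, which Jain and Sharma left open.

## 1 Introduction

Imagine a learner who receives more and more data about a concept and keeps revising an explanation of it. The learner succeeds if it settles on a correct explanation. Suppose it is also told a number that is at least the size of the smallest correct explanation. How much does this help? Does it matter whether different numbers may lead to different final explanations?

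Jain and Sharma [JS93] answered these questions for two learning situations, recalled in Sections 1.1 and 1.2. Section 1.3 states their theorem and describes the new proof. Section 1.4 discusses earlier work.

### 1.1 Identification of Functions

In $\mathbf{Ex}$-identification [Gol67], a machine reads the graph of a recursive function and must converge to a program for it. In $\mathbf{Bex}$-identification, it also receives an upper bound on the least such program. In $\mathbf{ResBex}$-identification, the final program must in addition be the same for all valid bounds. The last two criteria are due to Freivalds and Wiehagen [FW79].

### 1.2 Identification of Languages

A language learner reads an arbitrary listing of an r.e. set and must converge to a grammar for it. The corresponding criteria are $\mathbf{TxtEx}$, $\mathbf{TxtBex}$ and $\mathbf{TxtResBex}$. A first superscript $a$ allows $a$ errors in the final grammar. A second superscript $c$ means that the bound need only cover a grammar with at most $c$ errors. The value $*$ means "finitely many".

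### 1.3 Identification with Additional Information

The following statement collects Results 1–3 of [JS93] and the two extensions announced with them.

**Main Theorem** [JS93] *Let $a,a',c,c'\in N\cup\{*\}$, and let $\mathbf I$ be $\mathbf{TxtResBex}$ or $\mathbf{TxtBex}$. The following inclusions hold and are proper.*

$$\mathbf{TxtEx}^a\subset\mathbf{TxtResBex}^{a,c}.\tag{1}$$
$$\mathbf{TxtResBex}^{a,c}\subset\mathbf{TxtBex}^{a,c}\quad\text{if }c\ne *.\tag{2}$$
$$\mathbf I^{a,c}\subset\mathbf I^{a',c}\quad\text{if }a<a'.\tag{3}$$
$$\mathbf I^{a,c'}\subset\mathbf I^{a,c}\quad\text{if }c<c'.\tag{4}$$

We prove this theorem, its counterpart for functions, and the sharper separations from which [JS93] derives them. There are two simplifications.

- Theorems 3, 5 and 12 of [JS93] each build infinitely many programs by the operator recursion theorem. A stage can pass back and forth between two loops forever, and each verification has five cases. Here a step is a single search, and one program suffices (two for their Theorem 5). We never wait for the conjectures under two bounds to agree. A disagreement simply counts as progress, so one short lemma handles every infinite run.
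- Theorems 17 and 20 of [JS93] use separate constructions over self-describing languages. The first has substages and error counters, and the second is written out only in a special case. Here both follow in full, by counting, from one lemma about texts for $N$.

### 1.4 Related Research

The closest work is [JS93], which contains the only earlier proof of the full theorem known to us. From it we take the idea of playing two bounds against each other, the use of classes whose members have few irregularities compared with their least program, and error correction by repetition. Proposition 1 and the proofs of Theorems 2 and 5 below essentially follow that paper and are included for completeness. According to [JS93], the error-free results for functions are due to Freivalds and Wiehagen [FW79]; we have not consulted their proofs.

Diagonalizing by either contradicting a conjecture or forcing a new one, and leaving a movable gap in a program, go back to Barzdin [Bar74], Blum and Blum [BB75], and Case and Smith [CS83]. Locking sequences and Proposition 2 come from [BB75]; see also [Ful90]. Vacillation among at most $b$ grammars is due to Case [Cas88].

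Bounds on program size are studied in computable analysis by Hoyrup and Rojas [HR14], who also exploit the recursion theorem, and by Brattka [Bra23]. The related problem of finding a canonical grammar in the limit is treated in [JS94, GJSZ18].

## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers, $n<*$ for all $n\in N$, and $\subset$ denotes proper inclusion. We fix an acceptable programming system $\varphi$ and a pairing function $\langle\cdot,\cdot\rangle$. $W_i$ is the domain of $\varphi_i$, and $\mathcal R$ is the class of total recursive functions.

For a sequence $f$, $f[n]$ is its initial segment of length $n$. Juxtaposition denotes concatenation, $k^t$ consists of $t$ copies of $k$, and $k^\infty$ is the constant sequence.

We write $=^a$ for equality with at most $a$ exceptions. If $\varphi_i=^af$, then $i$ is an *$a$-program* for $f$. The least one is $\mathrm{minprog}^a(f)$, and any $x\ge\mathrm{minprog}^a(f)$ is an *$a$-bound* for $f$. For languages, *$a$-grammars*, $\mathrm{mingram}^a$ and $a$-bounds are defined in the same way from $W_i$. As only finitely many programs lie below any number, we have the following.

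**Fact 1** *If no program is a $c$-program for $g_k$ for infinitely many $k$, then $\mathrm{minprog}^c(g_k)\to\infty$. The same holds for languages.*

Our only outside tools are the s-m-n theorem and the recursion theorem for finitely many programs [Rog67]. The latter says that for partial recursive $\psi_0,\dots,\psi_r$ there are $e_0,\dots,e_r$ with $\varphi_{e_i}(y)=\psi_i(e_0,\dots,e_r,y)$ for all $i\le r$ and all $y$.

### 2.2 Learning Machines and Fundamental Paradigms

A *learning machine* $\mathbf M$ is a total computable map from finite sequences to numbers, possibly with a bound as an extra argument. Its values are called *conjectures*.

The *content* of a sequence over $N\cup\{\#\}$ is the set of numbers in it. A *text* for $L$ is an infinite sequence with content $L$.

**Definition 1** [Gol67, BB75, CS83, CL82] $\mathbf M$ *$\mathbf{Ex}^a$-identifies* $f$ if the conjectures $\mathbf M(f[n])$ converge to an $a$-program for $f$. It *$\mathbf{Bc}^a$-identifies* $f$ if almost all of them are $a$-programs for $f$. The criteria $\mathbf{TxtEx}^a$ and $\mathbf{TxtBc}^a$ make the same demands, with $a$-grammars, on every text for $L$.

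The name of a criterion also denotes the collection of classes that a single machine identifies under it. An omitted superscript is $0$. Patching each conjecture with the data seen so far shows that $\mathbf{Ex}^*\subseteq\mathbf{Bc}$.

## 3 Function Identification with an Upper Bound

### 3.1 Definitions

**Definition 2** [FW79, JS93] $\mathbf M$ *$\mathbf{Bex}^{a,c}$-identifies* $f$ if, for each $c$-bound $x$ for $f$, the conjectures $\mathbf M(x,f[n])$ converge to an $a$-program for $f$. It *$\mathbf{ResBex}^{a,c}$-identifies* $f$ if, moreover, the limit does not depend on $x$.

Clearly $\mathbf{Ex}^a\subseteq\mathbf{ResBex}^{a,c}\subseteq\mathbf{Bex}^{a,c}$. Increasing $a$ or decreasing $c$ makes identification easier.

**Definition 3** A *run* against $\mathbf M$ with parameter $e$ builds finite sequences $\sigma_0\subset\sigma_1\subset\cdots$. At the current sequence $\sigma$, it has the conjecture $j=\mathbf M(e,\sigma)$ and a second bound $x\ge e$. It passes to an extension $\sigma'$ by one of two moves.

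- *Refutation:* $\varphi_j(y)$ is defined and differs from $\sigma'(y)$ for some $y\in[|\sigma|,|\sigma'|)$.
- *Disagreement:* $\mathbf M(x,\sigma')\neq j$.

Only a refutation may change $x$.

Our runs look for a move by *trials* $t=1,2,\dots$, starting again from $t=1$ after each move. A trial tests a rule (R) for refutation and, if that fails, a rule (D) for disagreement, always taking the least witness. If every trial fails, the run *stalls* at $\sigma$.

We let $z(\sigma)$ be a program for $\sigma0^\infty$, computed from $\sigma$ with its trailing zeros deleted. Thus appending zeros does not change $z(\sigma)$.

### 3.2 Results

**Lemma 1** *If a run is infinite and its union is $\varphi_e$, then $\mathbf M$ does not $\mathbf{ResBex}^{*,0}$-identify $\varphi_e$. If $x=e$ throughout, then $\mathbf M$ does not even $\mathbf{Bex}^{*,0}$-identify $\varphi_e$.*

**Proof of Lemma 1:** Suppose it does. Then $j$ settles on a $*$-program for $\varphi_e$, so there are only finitely many refutations. Hence $x$ settles too. Since $x\geq e$, the conjectures under $x$ also converge to $j$, so there are only finitely many disagreements. The run is therefore finite, a contradiction. □

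It remains to choose moves for which a stall also defeats $\mathbf M$. Our first choice strengthens Theorems 12 and 13 of [JS93].

**Theorem 1** $\mathbf{Bc}-\mathbf{ResBex}^{*,0}\ne\emptyset$. *In particular, $\mathcal R\notin\mathbf{ResBex}^{*,0}$.*

**Proof of Theorem 1:** Let $\mathbf M$ have index $m$. By the recursion theorem, let $e$ compute the union of the following run. It starts from the one-term sequence $(\langle m,e\rangle)$ and uses $x=\max(e,z(\sigma))$.

> (R) If $\varphi_j(y)$ halts within $t$ steps for some $y\in[|\sigma|,|\sigma|+t)$, append $v^t$, where $v=\varphi_j(y)+1$.
>
> (D) If $\mathbf M(x,\sigma0^t)\ne j$, append $0^t$.

If the run is infinite, $\mathbf M$ fails on $f_{\mathbf M}=\varphi_e$ by Lemma 1. If it stalls at $\sigma$, put $f_{\mathbf M}=\sigma0^\infty$. Under the valid bound $x$, $\mathbf M$ converges on $f_{\mathbf M}$ to $j$, because (D) always fails. But $\varphi_j$ has finite domain, because (R) always fails. So the class of all $f_{\mathbf M}$ is not in $\mathbf{ResBex}^{*,0}$.

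To see that this class is in $\mathbf{Bc}$, note that $f(0)$ determines the run and that trial $t$ can only append a constant block of length $t$. From $f[n]$, $n\geq2$, we can therefore compute the last $\sigma_s$ of length less than $n$. Conjecture the program that outputs $\sigma_s$, resumes the search there, outputs one more copy of $f(n-1)$ as each trial begins, and follows the rest of the run if the search ends.

If the run is infinite, position $n-1$ lies in the block following $\sigma_s$, so the conjecture is correct. If the run stalls at $\sigma$, the conjecture is correct whenever $n>|\sigma|$. □

In contrast, $\mathcal R$ can be learned when the final program may depend on the bound.

**Proposition 1** [FW79, JS93] *For $c\in N$, some machine $\mathbf{Bex}^{c,c}$-identifies every $f\in\mathcal R$, with a final program that never outputs a wrong value.*

**Proof of Proposition 1:** Given $x$ and $f[n]$, run each program $i\le x$ for $n$ steps on each argument below $n$. Let $P$ be the set of those that have produced at most $c$ wrong values. Let $E$ be the table of $f$ on the arguments where some member of $P$ has produced one. Conjecture the program that consults $E$ and, outside $E$, returns the first value produced by a member of $P$.

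Both $P$ and $E$ stabilize, and the final program outputs no wrong value. If $x$ is a $c$-bound, then $P$ contains a $c$-program for $f$, so the final program diverges on at most $c$ arguments. □

**Theorem 2** [JS93, Theorem 14] *For $c\in N$, $\mathbf{Bex}^{0,c}-\mathbf{ResBex}^{*,0}\ne\emptyset$.*

**Proof of Theorem 2:** Let $w=c+1$, $\hat f(n)=f(\lfloor n/w\rfloor)$ and $\hat{\mathcal R}=\{\hat f\mid f\in\mathcal R\}$. On $\hat f$, the final program of Proposition 1 halts somewhere in each block of $w$ repeated values. Searching the block gives an exact program, so $\hat{\mathcal R}\in\mathbf{Bex}^{0,c}$.

Suppose $\mathbf M$ $\mathbf{ResBex}^{*,0}$-identifies $\hat{\mathcal R}$. Let $p$ be a recursive function taking programs for $f$ to programs for $\hat f$. Given $x$ and $f[n]$, compute $j=\mathbf M(\max_{i\le x}p(i),\hat f[n])$ and conjecture $\lambda y.\varphi_j(wy)$. This $\mathbf{ResBex}^{*,0}$-identifies $\mathcal R$, contrary to Theorem 1. □

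The next two theorems concern anomalies in the final program and in the bound. In their proofs, the *gap* consists of the $w$ positions immediately after the current $\sigma$.

**Theorem 3** [JS93, Theorems 3, 4] *For $a\in N$, $\mathbf{Ex}^{a+1}-(\mathbf{ResBex}^{a,0}\cup\mathbf{Bex}^{a,a+1})\neq\emptyset$.*

**Proof of Theorem 3:** Let $w=a+1$. The class $\mathcal S=\{f\in\mathcal R\mid\varphi_{f(0)}=^wf\}$ is in $\mathbf{Ex}^{w}$. Given $\mathbf M$, start a run from $(e)$, with $x=\max(e,z(\sigma))$.

> (R) If $\varphi_j(y)$ halts within $t$ steps for some $y$ in the gap, append $v^w0^t$, where $v=\varphi_j(y)+1$.
>
> (D) If $\mathbf M(x,\sigma0^{w+t})\neq j$, append $0^{w+t}$.

The program $e$, given by the recursion theorem, outputs the sequences of the run. As trial $t$ begins, it also outputs $0$ at the $t$-th position after the gap, which is consistent with both moves.

If the run is infinite, Lemma 1 applies to $\varphi_e\in\mathcal S$. If it stalls, $\varphi_e$ equals $\sigma0^\infty$ outside the gap, so $\sigma0^\infty\in\mathcal S$. On this function, under the $0$-bound $x$, $\mathbf M$ converges to a program that diverges on the whole gap. Thus $\mathcal S\notin\mathbf{ResBex}^{a,0}$.

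The same argument with $x=e$ gives $\mathcal S\notin\mathbf{Bex}^{a,a+1}$, since at a stall $e$ is a $w$-bound for $\sigma0^\infty$. □

Let $\mathrm{ch}(f)$ be the number of *changes* of $f$, that is, of $n$ with $f(n)\neq f(n+1)$. For $c\in N\cup\{*\}$, put
$$\mathcal S_c=\{f\in\mathcal R\mid \mathrm{ch}(f)\le\mathrm{minprog}^c(f)\}\ \cup\ \{f\in\mathcal R\mid\mathrm{ch}(f)=\infty\text{ and }\varphi_{f(0)}=f\}.$$
Then $\mathcal S_c\in\mathbf{ResBex}^{0,c}$. Indeed, under the bound $x$, conjecture $f(0)$ once more than $x$ changes have appeared. Until then, conjecture that the last value repeats forever, using a program that depends only on the data through the last change. The first conjecture is final exactly for the functions in the second set, whichever $c$-bound is given.

**Theorem 4** [JS93, Theorems 5, 7] *For $c\in N$, $\mathbf{ResBex}^{0,c}-(\mathbf{ResBex}^{*,c+1}\cup\mathbf{Bex}^{c,c+1})\neq\emptyset$.*

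**Proof of Theorem 4:** We use $\mathcal S_c$. Let $w=c+1$. Given $\mathbf M$, start a run from $(e)$.

> (R) If $\varphi_j(y)$ halts within $t$ steps for some $y\in[|\sigma|,|\sigma|+t)$, append $v^{w+t}$, where $v=\varphi_j(y)+|\sigma|$.
>
> (D) If $\mathbf M(x,\sigma k^w0^t)\ne j$ for some $k\in[1,t]$, append $k^w0^t$.

The recursion theorem supplies two programs. Program $e$ computes the union of the run. Program $q$ outputs $0$ at the $t$-th position after the gap as trial $t$ begins, and copies the values in the gap once a move fills it. So $q$ is correct on every block appended by (D).

Let $\rho$ be the sequence reached by the latest refutation, or $(e)$ if there has been none. Let $q_\rho$ be the program that follows $\rho$ on $[0,|\rho|)$ and $q$ elsewhere. The run uses $x=\max(e,q_\rho)$.

If the run is infinite, then $\mathrm{ch}(\varphi_e)=\infty$: each (D) block contains a change, and infinitely many (R) blocks make $\varphi_e$ unbounded. So $\varphi_e\in\mathcal S_c$, and Lemma 1 applies.

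Suppose the run stalls, and put $g_k=\sigma k^w0^\infty$ for $k\geq1$. A $c$-program for $g_k$ outputs $k$ somewhere in the gap, so it serves at most $w$ values of $k$. Since $\mathrm{ch}(g_k)\le|\sigma|+1$, Fact 1 gives $g_k\in\mathcal S_c$ for large $k$. Program $q_\rho$ computes $g_k$ outside the gap, so $x$ is a $w$-bound for $g_k$. Under this bound $\mathbf M$ converges to $j$, and $\varphi_j$ has finite domain. Thus $\mathcal S_c\notin\mathbf{ResBex}^{*,c+1}$.

For $\mathbf{Bex}^{c,c+1}$, omit (R), so that $x$ is constant, and use $j=\mathbf M(x,\sigma)$. If there are infinitely many moves, $\mathbf M$ diverges on $\varphi_e\in\mathcal S_c$ under the bound $x$. At a stall, $\mathbf M$ converges to $j$ on every $g_k$, but $j$ is a $c$-program for at most $w$ of them. □

Even the weakest kind of bound is useful.

**Theorem 5** [JS93, Theorem 6] *For $a\in N$, $\mathbf{ResBex}^{0,*}-\mathbf{Bc}^a\ne\emptyset$.*

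**Proof of Theorem 5:** Suppose $\mathbf M$ $\mathbf{Bc}^a$-identifies $\mathcal S_*$. By the recursion theorem, build $\varphi_e$ starting from $(e)$. Given $\sigma$, search for $k\ge|\sigma|$ and $t\ge1$ such that program $\mathbf M(\sigma k^t)$ halts on $a+1$ arguments beyond $\sigma k^t$. Extend $\sigma k^t$ so as to contradict all these values.

The search always succeeds, since $\sigma k^\infty\in\mathcal S_*$ for large $k$ by Fact 1. So $\varphi_e$ is total and unbounded, and it lies in $\mathcal S_*$. But infinitely many conjectures on it have more than $a$ errors. □

**Corollary 1** *Statements (1)–(4) hold with the prefix $\mathbf{Txt}$ removed, provided that for $\mathbf I=\mathbf{Bex}$ we assume $a<c$ in (3) and $a<c'$ in (4).*

**Proof of Corollary 1:** Use Theorems 5, 2, 3 and 4, respectively. For $\mathbf{Bex}$ in (4), apply Theorem 4 with $\max(a,c)$ in place of $c$. □

As in [JS93], the hierarchies for $\mathbf{Bex}$ must be restricted because of Proposition 1.

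## 4 Language Identification with an Upper Bound

### 4.1 Definitions

**Definition 4** [JS93] $\mathbf M$ *$\mathbf{TxtBex}^{a,c}$-identifies* $L$ if, for each $c$-bound $x$ for $L$, there is an $a$-grammar for $L$ to which $\mathbf M(x,T[n])$ converges on every text $T$ for $L$. It *$\mathbf{TxtResBex}^{a,c}$-identifies* $L$ if, moreover, this grammar does not depend on $x$.

**Definition 5** Let $b\geq1$ be finite. $\mathbf M$ *$\mathbf{TxtBfex}^{a,c}_b$-identifies* $L$ if, for each $c$-bound $x$ and each text $T$ for $L$, almost all conjectures $\mathbf M(x,T[n])$ lie in some set of at most $b$ $a$-grammars for $L$.

In [JS93] this set must also be independent of the text. We prove only negative results about $\mathbf{TxtBfex}$, so they hold for that definition as well. Clearly $\mathbf{TxtResBex}^{a,c}\subseteq\mathbf{TxtBex}^{a,c}\subseteq\mathbf{TxtBfex}^{a,c}_b$, and all three are monotone in $a$ and $c$ as before.

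Definition 4 demands the same grammar on all texts, so the following inclusion needs an argument.

**Proposition 2** (Based on [BB75]) $\mathbf{TxtEx}^a\subseteq\mathbf{TxtResBex}^{a,*}$.

**Proof of Proposition 2:** Let $\mathbf M$ $\mathbf{TxtEx}^a$-identify $L$. Call a sequence over $L\cup\{\#\}$ *stable* if no extension over $L\cup\{\#\}$ changes the conjecture of $\mathbf M$. A stable sequence exists, since otherwise we could alternate mind changes with the elements of $L$ and obtain a text on which $\mathbf M$ diverges. Its conjecture is an $a$-grammar for $L$, since it extends to a text for $L$.

After $n$ data, consider the sequences of code at most $n$ whose content has been seen. Output the conjecture of $\mathbf M$ on the least one that has no mind-changing extension among them, or $0$ if there is none. On every text for $L$, this converges to the conjecture on the least stable sequence. □

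### 4.2 Results

The separation of the two criteria carries over from functions.

**Theorem 6** *For $c\in N$, $\mathbf{TxtBex}^{0,c}-\mathbf{TxtResBex}^{*,0}\neq\emptyset$.*

**Proof of Theorem 6:** Take the graphs $\{\langle n,f(n)\rangle\mid n\in N\}$ of the functions in $\hat{\mathcal R}$. Any text for a graph yields longer and longer segments of $f$, and $f$ yields the text $\langle0,f(0)\rangle,\langle1,f(1)\rangle,\dots$.

For $d\in N\cup\{*\}$, a $d$-grammar for the graph translates effectively into a $d$-program for $f$: on input $n$, return the first $y$ for which $\langle n,y\rangle$ is enumerated. Conversely, exact programs translate into exact grammars. A translation $p$ of indices gives the translation $x\mapsto\max_{i\le x}p(i)$ of bounds.

Hence the learner of Theorem 2 gives a $\mathbf{TxtBex}^{0,c}$-learner for the graphs. A $\mathbf{TxtResBex}^{*,0}$-learner for them would put $\hat{\mathcal R}$ in $\mathbf{ResBex}^{*,0}$. □

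*Remark:* Corollary 23 of [JS93] also excludes a machine that vacillates. Such a machine has, for each target, a finite set $D$ of $*$-grammars such that, on every text and under every $0$-bound, it eventually conjectures only members of $D$, each infinitely often. The translations above preserve this behavior, so it suffices to adapt the run of Theorem 1.

Replace $j$ by the set $J=\{\mathbf M(e,\tau)\mid\rho\subseteq\tau\subseteq\sigma\}$, where $\rho$ is the sequence reached by the latest refutation (initially $\sigma_0$). Let (R) refute any member of $J$, and let (D) test whether $\mathbf M(x,\sigma0^t)\notin J$. Suppose $\mathbf M$ succeeds on $f_{\mathbf M}$ with the set $D$. At a stall, $D\subseteq J$, although every member of $J$ has finite domain. With infinitely many refutations, eventually $J\subseteq D$, so some member of $D$ errs infinitely often. In an infinite run with finitely many refutations, eventually $x$ is constant and $D\subseteq J$, so the disagreements cease too. Each case is impossible.

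Both anomaly hierarchies come from the next lemma. It locks a machine on $N$ under a bound that is also valid for several languages chosen after the locking point is known.

**Lemma 2** *Let $\mathbf M$ $\mathbf{TxtBfex}^{*,0}_b$-identify $N$. Let $A_0(h),\dots,A_r(h)$ be sets containing $[0,h)$ and decidable uniformly in $h$. Then there are $h$, $x$ and a set $D$ of at most $b$ grammars such that*

*(i) $x$ is a $0$-bound for each $A_i(h)$;*

*(ii) every $L\supseteq[0,h)$ has a text on which almost all conjectures under the bound $x$ lie in $D$.*

**Proof of Lemma 2:** We define grammars $e_0,\dots,e_r$ by the recursion theorem. Let $x$ be the maximum of these and a fixed grammar for $N$. Let $D(\sigma)$ consist of the last $b$ distinct conjectures on initial segments of $\sigma$ under the bound $x$, or all of them if there are fewer. Start with $\sigma$ empty and $h=0$. At time $t=1,2,\dots$, do the following.

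> If $\mathbf M(x,\sigma\tau)\notin D(\sigma)$ for some $\tau$ over $[0,t)\cup\{\#\}$ of length at most $t$, replace $\sigma$ by $\sigma\tau$ followed by $0,1,\dots,t-1$, and set $h=t$. In either case, then enumerate $A_i(h)\cap[0,t)$ into $W_{e_i}$ for each $i$.

Infinitely many replacements would produce a text for $N$. From some point on, $\mathbf M$ would output only the at most $b$ conjectures that recur infinitely often on this text. Once each had reappeared, all would lie in $D(\sigma)$, and no further replacement could occur. So $\sigma$ and $h$ reach final values.

Everything enumerated before time $h$ lies in $[0,h)$. Hence $W_{e_i}=A_i(h)$, which gives (i). The content of $\sigma$ is $[0,h)$, so (ii) holds with $D=D(\sigma)$ and any text for $L$ extending $\sigma$. □

**Theorem 7** [JS93, Theorem 17] *For $a\in N$ and finite $b\ge1$, $\mathbf{TxtEx}^{a+1}-\mathbf{TxtBfex}^{a,0}_b\neq\emptyset$.*

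**Proof of Theorem 7:** A constant machine $\mathbf{TxtEx}^{a+1}$-identifies $\{L\mid L=^{a+1}N\}$. Suppose $\mathbf M$ $\mathbf{TxtBfex}^{a,0}_b$-identifies this class. Cut $[h,\infty)$ into consecutive blocks of size $a+1$, and let $A_i(h)$ be $N$ without the $i$-th block, for $0\le i\le(2a+1)b$.

By Lemma 2, $D$ contains an $a$-grammar for each $A_i(h)$. Such a grammar omits at most $2a+1$ numbers, at least one of them in the $i$-th block. So each member of $D$ serves at most $2a+1$ values of $i$, and some $i$ is not served. □

For the last two theorems, let $C_i=\{\langle i,y\rangle\mid y\in N\}$ be the $i$-th *column*. For $c\in N\cup\{*\}$, put
$$\mathcal L_c=\{N\}\cup\{L\mid(\exists i)[\,C_i\subseteq L\text{ and }|L-C_i|\le\mathrm{mingram}^c(L)\,]\}.$$
Then $\mathcal L_c\in\mathbf{TxtResBex}^{0,c}$. Indeed, given $x$ and data with content $F$, look for the first column $C_i$ meeting $F$ with $|F-C_i|\le x$. If there is one, conjecture $C_i\cup F$ by a grammar computed from $i$ and $F-C_i$. Otherwise output a fixed grammar for $N$. On a text for $N$, eventually no column passes the test. For any other member of $\mathcal L_c$ and any $c$-bound, eventually just the right column does.

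**Theorem 8** [JS93, Theorem 20] *For $c\in N$ and finite $b\ge1$, $\mathbf{TxtResBex}^{0,c}-\mathbf{TxtBfex}^{*,c+1}_b\ne\emptyset$.*

**Proof of Theorem 8:** Suppose $\mathbf M$ $\mathbf{TxtBfex}^{*,c+1}_b$-identifies $\mathcal L_c$. Apply Lemma 2 to $A_i(h)=[0,h)\cup C_i$, for $0\le i\le b$.

Fix $i$, and take pairwise disjoint sets $G_0,G_1,\dots$ of size $c+1$ outside $A_i(h)$. A $c$-grammar for $A_i(h)\cup G_k$ enumerates only finitely many numbers outside $A_i(h)$, at least one of them in $G_k$. So it serves only finitely many $k$. By Fact 1, the language $L_i=A_i(h)\cup G_k$ is in $\mathcal L_c$ when $k$ is large enough.

Now $x$ is a $(c+1)$-bound for each $L_i$. Hence $D$ contains $*$-grammars for all of $L_0,\dots,L_b$. Any two of these languages differ infinitely, so $|D|>b$, a contradiction. □

**Theorem 9** $\mathbf{TxtResBex}^{0,*}-\mathbf{TxtBc}^*\neq\emptyset$.

**Proof of Theorem 9:** Suppose $\mathbf M$ $\mathbf{TxtBc}^*$-identifies $\mathcal L_*$. For finite $F$, Fact 1 gives $F\cup C_i\in\mathcal L_*$ for large $i$. So every finite sequence has an extension on which $\mathbf M$ conjectures a set with infinite complement. Alternating such extensions with $0,1,2,\dots$ gives a text for $N$ on which $\mathbf M$ fails. □

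**Proof of the Main Theorem:** The inclusions follow from the definitions and Proposition 2. By monotonicity in $a$ and $c$, Theorem 9 makes (1) proper, Theorem 6 makes (2) proper, Theorem 7 with Proposition 2 makes (3) proper, and Theorem 8 makes (4) proper. □

## 5 Conclusion

The Main Theorem has been proved for all the parameter values claimed in [JS93]. That paper's further comparisons, mostly involving vacillatory and behaviorally correct learning with a bound, are not needed for it and are not reproved here.

Theorem 1 answers the first of the two questions with which [JS93] closes; we know of no earlier answer. The second question, whether $\mathbf{Bex}^{0,*}-\mathbf{ResBex}^{*,0}\neq\emptyset$, is not settled by these arguments.
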